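# Minimax Uniform Rates for Sparse Additive Off-Policy Evaluation with Any Number of Trajectories

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine the minimax rate for estimating the value function of a target policy, uniformly over a $d$-dimensional state space, when the Q-function is a sum of $\nu$-smooth functions of $d_0$ unknown coordinates. With $n$ trajectories of length $T$ and $N=nT$, the rate is $d_0\{\log(Nd)/N\}^{\nu/(2\nu+1)}$. The upper and lower bounds match up to a constant, and one trajectory suffices. For $\nu>1$ and $\log d\le N^{1-\epsilon}$, the result covers every sparsity level at which uniform consistency is possible.

The same estimator attains the minimax $L_2$ rate and estimates the integrated value at a parametric rate in $N$. It needs a restricted eigenvalue condition only at the true support, and it improves each error bound of Zhao, Shi, Qi and Wang (2026) by a power of $N$. The estimator searches over supports. Under an unrestricted eigenvalue condition, a polynomial-time version attains the same uniform rate and estimates the integrated value at the dimension-free rate $N^{-1/2}$.

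*Key words and phrases:* Additive model, Minimax rate, Off-policy evaluation, Sparsity, Uniform convergence.

## 1. INTRODUCTION

Off-policy evaluation (OPE) asks how well a policy would perform, given data collected under another policy. A decision maker often needs the answer at every initial state, which calls for error bounds in the supremum norm. Such bounds are hard to obtain when the state has many coordinates and only a few trajectories are available.

In fixed dimension, Shi et al. (2022) developed sieve inference that is valid when either $n$ or $T$ grows, and Chen and Qi (2022) found the minimax $L_2$ and uniform rates for the Q-function. In high dimension, Hao et al. (2021) studied sparse linear models. The closest work is Zhao, Shi, Qi and Wang (2026), hereafter ZSQW, who introduced the sparse additive model for OPE and analyzed a group Dantzig selector. Write $N=nT$ and $\ell=\log(Nd)$. With $L\asymp N^{1/(2\lfloor\nu\rfloor-1)}$ splines per coordinate and $\nu\ge3$, their uniform bound is $d_0L\ell/\sqrt N$. Retuning $L$ cannot make this bound optimal, since balancing $L/\sqrt N$ against the bias $L^{-\nu}$ gives only $N^{-\nu/(2\nu+2)}$.

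For sparse additive regression with independent data, the $L_2$ rate is known (Koltchinskii and Yuan, 2010; Raskutti et al., 2012; Yuan and Zhou, 2016). Gregory et al. (2021) obtained uniform bounds for a single component, assuming that its basis functions have approximately sparse projections on the other components. We make no such assumption. To our knowledge, the sharp uniform rate as a joint function of $(N,d,d_0)$ is new even for regression, which corresponds to a zero discount factor.

In this work, we show that this rate is $d_0(\ell/N)^{\nu/(2\nu+1)}$. Thus $\log d$ enters inside the nonparametric power, whereas in $L_2$ it contributes a separate parametric term. The table compares the bounds for $\nu=3$.

| | ZSQW | This paper |
|---|---|---|
| Uniform value error | $d_0\,\ell\,N^{-3/10}$ | $d_0(\ell/N)^{3/7}$, minimax |
| $L_2$ error of the Q-function | $\sqrt{d_0}\,\ell\,N^{-2/5}$ | $\sqrt{d_0}\{N^{-3/7}+\sqrt{\log(ed/d_0)/N}\}$, minimax |
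| Integrated value error | $d_0\,\ell\,N^{-2/5}$, deterministic policies | $\sqrt{d_0\ell/N}$, all policies |
| Sparsity allowed for uniform consistency | $o(N^{1/10})$ | $o\{(N/\ell)^{3/7}\}$, best possible |

Our estimator is the sparsest smooth function whose weighted Bellman residuals are small, for a family of weights built sequentially from the data. Several ingredients come from earlier work. Estimation through linear residual constraints follows Nemirovski (2000) and Candès and Tao (2007). Predictable decorrelating weights are due to Deshpande et al. (2018, 2023), and Li and Jiang (2026) use moment-matching weights in finite-horizon OPE. Our update uses the direction rule of Blackwell (1956) and a drift argument like that of Hajek (1982).

Three further steps give the sharp rate. Restarting the update makes the remaining imbalance negligible, even on a very fine sieve. Testing one local coefficient from every selected component at once makes the cost of selecting coordinates no larger than the cost of uniformity. Finally, an observable check on the selected support allows us to assume coverage only at the true support.

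Section 2 describes the data, Section 3 gives the model and estimator, and Section 4 states the results. All proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 Off-policy Evaluation in a Markov Decision Process

States lie in $[0,1]^d$ and actions in $\{0,1\}$. We observe $n$ independent and identically distributed trajectories of length $T$, generated by an unknown stationary Markov behavior policy. We list the $N$ transitions trajectory by trajectory, in time order, as $(X_t,A_t,R_t,X_t')$, and put $Z_t=(X_t,A_t)$. Given $Z_t$ and all earlier transitions, the law of $X'_t$ and the mean of $R_t$ are fixed functions of $Z_t$. Rewards satisfy $|R_t|\le c_r$.

Fix a stationary target policy $\pi$ and a discount factor $\gamma\in[0,1)$. Let $Q^\pi$ and $V^\pi$ be its Q-function and value function. For a function $f(x,a)$, define
$$V_f(x)=\sum_a\pi(a|x)f(x,a),\qquad \Delta_tf=f(Z_t)-\gamma V_f(X_t').$$
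Then $V^\pi=V_{Q^\pi}$. By the Bellman equation, $\varepsilon_t=R_t-\Delta_tQ^\pi$ has mean zero given $Z_t$ and the earlier transitions. Also $|\varepsilon_t|\le c_\varepsilon:=2c_r/(1-\gamma)$.

### 2.2 Notation

Put $\tau=\lceil\log N\rceil$ and $\ell=\log(Nd)$. A *group* is a pair $k=(j,a)\in\mathcal I=[d]\times\{0,1\}$. Let $\mathbb H$ be the space of square-integrable functions
$$f(x,a)=\alpha_a+\sum_{j=1}^d f_{j,a}(x_j),\qquad \int_0^1 f_{j,a}=0.$$
We treat $f_0=(\alpha_0,\alpha_1)$ as an extra group. The Hilbert norm and the group norm are given by
$$\|f\|^2=\sum_a\int f(x,a)^2dx=\sum_{k\in\mathcal I\cup\{0\}}\|f_k\|_2^2,\qquad \|f\|_{2,1}=\sum_{k\in\mathcal I\cup\{0\}}\|f_k\|_2 .$$
For $S\subseteq\mathcal I$, the subspace $\mathbb H_S$ consists of those $f$ with $f_k=0$ for $k\in\mathcal I\setminus S$.

The constants $c,C,N_0$, and those implicit in $\lesssim$, depend only on $\gamma$, $c_r$ and the constants $\nu,c_0,\kappa,K,C_\beta,\rho$ below. Throughout, $N\ge N_0$ and $\delta\in[1/N,1/2]$.

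## 3. SPARSE ADDITIVE MODELING AND ESTIMATION

### 3.1 The Model for the Q-function

For $\nu>0$ put $\nu'=\lceil\nu\rceil-1$. Let $\mathcal H$ contain the functions $g$ on $[0,1]$ with $\int g=0$, $\|g\|_\infty\le c_0$ and $|g^{(\nu')}(x)-g^{(\nu')}(y)|\le c_0|x-y|^{\nu-\nu'}$. Let $\mathcal F_S$ contain the $f\in\mathbb H_S$ with $|\alpha_a|\le c_r/(1-\gamma)$ and $f_k\in\mathcal H$ for $k\in S$.

**Assumption 1 (Sparse additive Q-function).** $Q^\pi\in\mathcal F_J$ for an unknown set $J\subseteq\mathcal I$ of size $s\ge1$.

With $d_0$ active coordinates, we have $d_0\le s\le2d_0$.

### 3.2 Function Approximation

**Assumption 2 (Sieve).** $\mathbb B$ is a finite-dimensional space of mean-zero functions on $[0,1]$. For some $L\ge1$ and $\omega\le1$,
$$\|g\|_\infty^2\le L\|g\|_2^2\quad(g\in\mathbb B),\qquad \sup_{g\in\mathcal H}\min_{g'\in\mathbb B}\|g-g'\|_\infty\le\omega .$$

For mean-zero splines of order $m$ on equally spaced knots, $L$ is of the order of the number of knots, and $\omega=O(L^{-\min(m,\nu)})$ (Schumaker, 2007).

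Let $\mathbb V_S\subset\mathbb H_S$ contain the functions whose components lie in $\mathbb B$, and let $\mathbb V=\mathbb V_{\mathcal I}$. Fix any norm $|\cdot|$ on $\mathbb B$, such as the Euclidean norm of the spline coefficients. Define the cones
$$\mathbb C(S)=\Big\{f\in\mathbb V:\sum_{k\in\mathcal I\setminus S}|f_k|\le\sum_{k\in S}|f_k|\Big\}.$$

### 3.3 Estimation with Sequential Weights

Let $\kappa>0$ be the coverage bound in Assumption 3 below, and put $\Gamma=4/\kappa$.

**Blocks.** If $T\le\tau^3$, each trajectory is one block, of length $q=T$. Otherwise put $q=\tau^2$, and take from each trajectory the blocks of times $[(2i-1)q,2iq)$ for $1\le i\le\lfloor T/(2q)\rfloor$. Blocks keep their original order. In both cases their number $M$ satisfies $M\ge N/\tau^3$ and $Mq\ge N/4$.

**Weights.** Fix a nonempty $S\subseteq\mathcal I$ and $w\in\mathbb H_S$ with $\|w\|\le1$. Let $w_1$ be the orthogonal projection of $w$ on $\mathbb V_S$. Define $\zeta_t\in\mathbb V_S$ by $\langle\zeta_t,f\rangle=\Delta_tf$ for all $f\in\mathbb V_S$. We seek weights with $\sum_tW_t\zeta_t\approx w_1$.

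Run $\tau$ consecutive epochs, the $i$th consisting of $M_i=\lfloor M/(2i^2)\rfloor$ blocks. Start each epoch with $D=0$. For each block $b$ of epoch $i$, set
$$e_b=\frac D{\|D\|},\qquad W_t=\frac{3^{1-i}\,\Gamma}{qM_i}\,e_b(Z_t)\ \ (t\in b),\qquad D\leftarrow D+w_i-\frac\Gamma q\sum_{t\in b}e_b(Z_t)\zeta_t. \tag{1}$$
When $D=0$, let $e_b$ be a fixed unit vector of $\mathbb V_S$. At the end of the epoch put $w_{i+1}=3D/M_i$. Unused transitions have weight zero. Each $W_t$ depends only on $Z_t$ and earlier states and actions. We also record
$$Y_b=q^{-1}\sum_{t\in b}e_b(Z_t)\,\Delta_te_b .$$

**Tests.** Let $\mathcal L_h$ be the orthonormal Legendre basis of the piecewise polynomials of degree at most $\nu'$ on $h$ equal cells. Put $h_1=\lceil N^{1/(2\nu+1)}\rceil$ and $h_2=\lceil(N/\ell)^{1/(2\nu+1)}\rceil$. For every nonempty $S$ we use three families in $\mathbb H_S$.

- $\mathcal W_1(S)$ is a smallest $1/2$-net of the unit sphere of the subspace whose components lie in the span of $\mathcal L_{h_1}$.
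- $\mathcal W_2(S)$ contains the two unit intercept vectors. It also contains every $w$ with zero intercepts whose component in each group $k\in S$ is $\pm|S|^{-1/2}(\phi_k-\int\phi_k)$, for some $\phi_k\in\mathcal L_{h_2}$.
- $\mathcal W_3(S)$ contains the normalized Riesz representer of $f\mapsto\mathbb E_{\mathbb G}V_f$ on $\mathbb H_S$. Here $\mathbb G$ is a given state distribution with a bounded density.

A *test* is a triple $(S,j,w)$ with $w\in\mathcal W_j(S)$. It carries the quantities $W_t,e_b,Y_b$ above, together with
$$u=\log(20/\delta)+2|S|\log(2ed/|S|)+\log|\mathcal W_j(S)|,\qquad H=4\tau^3Lu. \tag{2}$$

**Estimator.** Call $f$ *feasible* if, for every test,
$$\Big|\sum_tW_t(R_t-\Delta_tf)\Big|\le(c_\varepsilon+2)\sqrt{\frac uN}\Big(1+\frac N2\sum_tW_t^2\Big). \tag{3}$$
Call a nonempty $J'\subseteq\mathcal I$ *admissible* if, for every test with $S\supseteq J'$ and every interval $I$ of consecutive blocks used in (1),
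$$\sum_{b\in I}\mathbf 1\{e_b\in\mathbb C(J')\}\,(\kappa/2-Y_b)\le H. \tag{4}$$
Let $\widehat J$ be a smallest admissible set for which $\mathcal F_{\widehat J}$ contains a feasible function, and let $\widehat Q$ be any such function. If there is no such set, put $\widehat Q=0$. Finally, put $\widehat V=V_{\widehat Q}$.

**Remark 1.** The estimator uses $\nu,c_0,c_r$ and $\kappa$. It does not use $s$, the behavior policy or the mixing rate. Unlike the estimator of ZSQW, it requires an exhaustive search. Section 4.5 gives a polynomial-time version under stronger coverage.

## 4. FINITE-SAMPLE ERROR BOUNDS

### 4.1 Technical Conditions

Define $B(f)=N^{-1}\sum_t\mathbb E\{f(Z_t)\Delta_tf\}$.

**Assumption 3 (Restricted coverage).** $B(f)\ge\kappa\|f\|^2$ for all $f\in\mathbb C(J)$.

Let $(X_{0,t})_{t\ge0}$ be the state chain of one trajectory, with kernel $P$ and marginal laws $\mu_t$.

**Assumption 4 (Density and mixing).** Every $\mu_t$ has density at most $K$. If $T>\tau^3$, there is also an invariant law $\mu$ with density at most $K$ such that, for some $\rho\in(0,1)$ and all $t,l\ge0$,
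$$\mathbb E\|P^l(X_{0,t},\cdot)-\mu\|_{TV}\le C_\beta\rho^l .$$

**Remark 2.** Assumptions 1–4 follow from those of ZSQW once their splines are centered. Appendix A verifies this and explains why centering is necessary. With $m=\lfloor\nu\rfloor\ge3$, their proofs use
$$L\asymp N^{1/(2m-1)},\qquad d_0=o(\sqrt L),\qquad d_0L^2\ell^{3/2}\lesssim\sqrt N .$$
These give $s\omega=o(N^{-1/2})$, $sL^2\ell\lesssim\sqrt N$ and $Nr^2\lesssim L\ell$, with $r$ defined next. Hence the growth conditions of Theorems 1, 2 and 4 all hold in their regime, with their spline space.

### 4.2 Error Bound for the Estimated Q-function

Put $r=N^{-\nu/(2\nu+1)}+\sqrt{\log(2ed/s)/N}$.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $Lsr^2\tau^9\le1$ and $s\omega^2\le r^2$. With probability at least $1-\delta$, we have $|\widehat J|\le s$ and*
$$\|\widehat Q-Q^\pi\|\le C\sqrt s\,r,\qquad\|\widehat Q-Q^\pi\|_{2,1}\le Csr .$$

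### 4.3 Error Bounds for the Value Function

Define
$$\Lambda_{\mathbb G}=\sup\{|\mathbb E_{\mathbb G}V_f|:f\in\mathbb H_S,\ |S|\le2s,\ \|f\|\le1\}.$$
If $\mathbb G$ has density at most $K_{\mathbb G}$, the Cauchy–Schwarz inequality gives $\Lambda_{\mathbb G}\le\sqrt{K_{\mathbb G}}$. The next theorem is our main result.

**Theorem 2.** *Suppose Assumptions 1–4 hold, $Ls\ell\tau^9\le N$ and $s\omega^2\le\ell/N$. With probability at least $1-\delta$,*
$$\sup_x|\widehat V(x)-V^\pi(x)|\le\|\widehat Q-Q^\pi\|_\infty\le Cs\Big\{\frac{\log(Nd)}N\Big\}^{\nu/(2\nu+1)}. \tag{5}$$
*If also $s\omega^2\le1/N$, then on the same event*
$$|\mathbb E_{\mathbb G}\widehat V-\mathbb E_{\mathbb G}V^\pi|\le C\Lambda_{\mathbb G}\sqrt{\frac{s\log(2ed/s)+\log(1/\delta)}N}. \tag{6}$$

**Remark 3.** Let $\nu>1/2$, and use splines of order $\lceil\nu\rceil$ with $L\asymp(N/\ell)^{2/(2\nu+1)}$. This choice does not depend on $s$. The growth conditions for (5) then hold whenever
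$$s\le c\,(N/\ell)^{(2\nu-1)/(2\nu+1)}\tau^{-9}.$$
If $\nu>1$ and $\log d\le N^{1-\epsilon}$ for a fixed $\epsilon>0$, then for large $N$ this range contains every $s\le2(N/\ell)^{\nu/(2\nu+1)}$. By Theorem 5, no estimator is uniformly consistent beyond that point.

### 4.4 Feature Selection

**Corollary 3.** *On the event of Theorem 1, $\widehat J$ contains every group with $\|Q^\pi_k\|_2>C\sqrt s\,r$. If all groups in $J$ satisfy this inequality, then $\widehat J=J$.*

The screening result of ZSQW gives a superset of the active coordinates when the signals have constant size. Corollary 3 gives exact recovery and allows vanishing signals.

### 4.5 A Polynomial-time Estimator under Unrestricted Coverage

Put $p=2+\log(2d+1)$. Modify (1) by taking $S=\mathcal I$, using a single epoch with $M_1=M$, and letting $e_b$ be the unit vector proportional to $(\|D_k\|_2^{p-2}D_k)_{k\in\mathcal I\cup\{0\}}$. Use the following tests:

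- the elements of a groupwise orthonormal basis of $\mathbb V$, with $u=3\ell$;
- the functions $\phi-\int\phi$, for $\phi\in\mathcal L_{h_2}$, placed in any single group, with $u=3\ell$;
- the element of $\mathcal W_3(\mathcal I)$, with $u=\log(20/\delta)$.

Let $\widetilde Q$ minimize $\|f\|_{2,1}$ over $f\in\mathbb V$, subject to (3) for these tests. This is a second-order cone program of polynomial size. Obtain $\overline Q$ by expanding each component of $\widetilde Q$ in $\mathcal L_{h_2}$ and deleting the coefficients of modulus at most $C_1\sqrt{\ell/N}$, where $C_1$ is a sufficiently large constant. The intercepts are kept.

**Theorem 4.** *Suppose Assumptions 1, 2 and 4 hold, and $B(f)\ge\kappa\|f\|^2$ on all of $\mathbb V$. Suppose $s\omega\le N^{-1/2}$ and $sL\ell\tau^3\le\sqrt N$. With probability at least $1-\delta$, the estimator $\overline Q$ satisfies (5), and*
$$|\mathbb E_{\mathbb G}V_{\widetilde Q}-\mathbb E_{\mathbb G}V^\pi|\le C\sqrt{K_{\mathbb G}\log(1/\delta)/N}.$$

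### 4.6 Minimax Lower Bounds

Fix any $\pi$ and $\gamma$, any $K\ge1$ and $C_\beta\ge1$, and any $\kappa\le(1-\gamma)^2/4$. Let $\mathcal M$ be the class of models that satisfy Assumptions 1 and 4 with $s=2d_0$ and have $B(f)\ge\kappa\|f\|^2$ on all of $\mathbb H$. Call $\eta$ a *lower bound* for a loss if every estimator has loss at least $\eta$, with probability at least $1/12$, under some model in $\mathcal M$.

Fix a smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\max\psi=\|\psi\|_\infty=1$.

**Theorem 5.** *Let $1\le d_0\le d$ and $\ell\le N$. For every $(n,T)$ with $nT=N$, the following are lower bounds.*

1. *For $\sup_x|\widehat V-V^\pi|$: $\;c\min\{1,\ d_0(\ell/N)^{\nu/(2\nu+1)}\}$.*
2. *For $\|\widehat Q-Q^\pi\|$, if $d_0r\le1$: $\;c\sqrt{d_0}\,r$.*
3. *For the integrated value under any $\mathbb G$: $\;cN^{-1/2}$.*
4. *For the integrated value, if $d_0r\le1$, $d\ge d_0^3$ and $\mathbb G$ has density $\prod_j\{1+\vartheta\psi(x_j)\}$ with $d_0^{-1/2}\le\vartheta\le1$: $\;c\Lambda_{\mathbb G}\sqrt{d_0\log(ed/d_0)/N}$.*

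**Remark 4.** Thus the $L_2$ bound in Theorem 1, the uniform bound (5), and the rates in Theorem 4 at fixed confidence are minimax. The bound (6) is sharp in terms of $\Lambda_{\mathbb G}$. One case remains open. Under restricted coverage alone, with $K_{\mathbb G}$ bounded independently of $d$, we place the integrated rate only between $N^{-1/2}$ and (6).

## Appendix A. Discussion of the Assumptions

**Smoothness.** The centered components of $Q^\pi$ are bounded by $2c_r/(1-\gamma)$. For noninteger $\nu$, the smoothness condition of ZSQW therefore places them in $\mathcal H$ for a suitable $c_0$. For integer $\nu$, their condition bounds the oscillation of the $\nu$th derivative. A divided difference bounds this derivative at one point, and hence everywhere, which gives the same conclusion.

**Density and mixing.** ZSQW assume that the densities of $\mu_0$ and $\mu$ are bounded above and below. Then $\mu_0\le C\mu$, so $\mu_t\le C\mu$ for all $t$. Their $\beta$-mixing condition gives $\mathbb E\|P^l(X_{0,t},\cdot)-\mu_{t+l}\|_{TV}\le\beta(l)$. Since $\mu\le C\mu_0$, we also have
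$$\|\mu-\mu_l\|_{TV}\le\int\|P^l(x,\cdot)-\mu_l\|_{TV}\,\mu(dx)\le C\beta(l).$$
Exponential decay of $\beta$ now gives Assumption 4.

**Coverage.** B-splines sum to a constant. With an intercept present, a nonzero coefficient vector in the cone of ZSQW therefore represents the zero function. Their eigenvalue condition must be read with this redundancy removed, and we do so by using mean-zero splines.

Take $|\cdot|$ to be their coefficient norm, which is equivalent to $\|\cdot\|_2$. Put $v(Z_t)=\mathbb E\{V_f(X'_t)\mid Z_t\}$. Their condition bounds the time average of $\mathbb E(f^2-\gamma^2v^2)$ from below on the cone. Assumption 3 follows because $f(f-\gamma v)\ge(f^2-\gamma^2v^2)/2$.

## Appendix B. Properties of Piecewise Polynomials

Let $\Pi_h$ be the orthogonal projection on the span of $\mathcal L_h$. It preserves integrals. Each cell supports $\lceil\nu\rceil$ basis functions, each bounded by $C\sqrt h$. This gives the first two inequalities in
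$$\|\Pi_hg\|_\infty\le C\sqrt h\max_{\phi\in\mathcal L_h}\Big|\int g\phi\Big|\le C'\|g\|_\infty,\qquad \sup_{g\in\mathcal H}\|g-\Pi_hg\|_\infty\le Ch^{-\nu}. \tag{7}$$
The last follows by applying them to $g$ minus its cellwise Taylor polynomial.

## Appendix C. Technical Lemmas

We assume $L\le N$ here, as implied by the conditions of Theorems 1, 2 and 4.

**Lemma 1.** *For a unit vector $f\in\mathbb V$, put $F_f(x)^2=f(x,0)^2+f(x,1)^2$. If $X$ has density at most $K$, then*
$$\mathbb EF_f(X)^2\le K,\qquad\mathbb E\exp\{F_f(X)^2/(8L)\}\le2K .$$

*Proof.* It suffices to treat uniform $X$, with $K=1$. The first claim is immediate.

Put $U_a=f(X,a)-\alpha_a$ and $v_a=\sum_j\|f_{j,a}\|_2^2$. By independence and Hoeffding's lemma, $\mathbb Ee^{\lambda U_a}\le e^{\lambda^2Lv_a/2}$ for all $\lambda$. Integrating over a Gaussian $\lambda$ gives $\mathbb E\exp\{U_a^2/(4Lv_a)\}\le\sqrt2$. Omitting terms with $v_a=0$,
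$$\frac{F_f^2}{8L}\le\sum_a\alpha_a^2\cdot\frac14+\sum_av_a\cdot\frac{U_a^2}{4Lv_a}.$$
The weights $\alpha_a^2$ and $v_a$ sum to one, so convexity of the exponential finishes the proof. ∎

Both $|f(x,a)|$ and $|V_f(x)|$ are at most $F_f(x)$. Define
$$\Psi_b=\frac1{2q}\sum_{t\in b}\{F_{e_b}(X_t)^2+F_{e_b}(X'_t)^2\}.$$
Then
$$q^{-1}\sum_{t\in b}e_b(Z_t)^2\le2\Psi_b,\qquad|Y_b|\le3\Psi_b. \tag{8}$$

**Lemma 2.** *The law of the states and actions in the blocks is within total variation $1/(2N)$ of a law $\mathbb P^*$ with the following properties. The blocks are independent and identically distributed, and every state has density at most $K$. Every unit vector $f\in\mathbb V$ with $B(f)\ge\kappa$ satisfies*
$$\mathbb E^*\Big\{q^{-1}\sum_{t\in b}f(Z_t)\Delta_tf\Big\}\ge3\kappa/4.$$

*Proof.* If $T\le\tau^3$, take the true law.

Otherwise, let the blocks be independent under $\mathbb P^*$ and start each from $\mu$. Under the true law, each block is preceded by a gap of $q$ steps. By the Markov property and Assumption 4, its conditional law given the earlier blocks has expected distance at most $C_\beta\rho^q$ from the stationary block law. Coupling the blocks successively gives total distance at most $NC_\beta\rho^{\tau^2}\le1/(2N)$.

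Put $\varphi(x)=\mathbb E\{f(Z_t)\Delta_tf\mid X_t=x\}$. Under $\mu$ and under each $\mu_t$, Lemma 1 gives $\int|\varphi|\le2K$ and $\int\varphi^2\le CL^2$. Since $\|\mu_t-\mu\|_{TV}\le C_\beta\rho^t$, the Cauchy–Schwarz inequality gives $|\int\varphi\,d(\mu_t-\mu)|\le CL\rho^{t/2}$. Splitting the time average at $t=q$ yields
$$\Big|B(f)-\int\varphi\,d\mu\Big|\le\frac{4Kq}T+CN\rho^{q/2}\le\frac\kappa4,$$
because $q/T<1/\tau$ and $q=\tau^2$. ∎

**Lemma 3.** *Let the unit vectors $e_b\in\mathbb V$ and the numbers $\chi_b\in[0,1]$ be functions of the earlier blocks, with $\chi_b=0$ unless $B(e_b)\ge\kappa$. Let $u\ge1$ and $H=4\tau^3Lu$. Each of the following statements fails with $\mathbb P^*$-probability at most $e^{-2\tau u}$:*
$$\sum_{b\in I}\chi_b(\kappa/2-Y_b)\le H\quad\text{for all intervals }I, \tag{9}$$
$$\sum_{b\in I}(\Psi_b-K-1)\le H\quad\text{for all intervals }I. \tag{10}$$

*Proof.* Condition on the earlier blocks. Lemma 1 and convexity give $\mathbb E^*\Psi_b\le K$ and $\mathbb E^*e^{\Psi_b/(8L)}\le2K$.

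Let $U=\Psi_b-K-1$, or let $U=\kappa/2-Y_b$ when $\chi_b>0$. By Lemma 2 and (8), in both cases $\mathbb E^*U\le-c$ and $|U|\le C(1+\Psi_b)$. For $\lambda=1/(L\tau^2)$,
$$\mathbb E^*e^{\lambda U}\le1-c\lambda+\lambda^2\mathbb E^*(U^2e^{\lambda|U|}).$$
On $\{\Psi_b\le16L\tau\}$ we have $U^2e^{\lambda|U|}\le CL\tau(1+\Psi_b)$. On the complement,
$$U^2e^{\lambda|U|}\le CL^2e^{\Psi_b/(16L)}\le CL^2e^{-\tau}e^{\Psi_b/(8L)}.$$
As $L\le e^\tau$, it follows that $\lambda\mathbb E^*(U^2e^{\lambda|U|})\le C/\tau\le c$. Hence $\mathbb E^*e^{\lambda U}\le1$, and Jensen's inequality gives $\mathbb E^*e^{\lambda\chi_bU}\le1$.

By iterated conditioning and Markov's inequality, the sum over a fixed interval exceeds $H$ with probability at most $e^{-\lambda H}=e^{-4\tau u}$. There are at most $N^2\le e^{2\tau}$ intervals. ∎

The next lemma is deterministic.

**Lemma 4 (Balancing).** *There is a constant $C_*$ with the following property. Suppose a test of Section 3.3 satisfies $C_*Lu\tau^8\le N$, condition (10), and*
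$$\sum_{b\in I}(\kappa/2-Y_b)\le2H\quad\text{for all intervals }I. \tag{11}$$
*Then $\|w_1-\sum_tW_t\zeta_t\|\le1/N$ and $\sum_tW_t^2\le C/N$.*

*Proof.* We have $M_i\ge M/(4i^2)\ge N/(4\tau^5)$. Choose $C_*$ so that $(2\Gamma+3)H\le M_i/3$ for every epoch. We prove $\|w_i\|\le1$ by induction on $i$.

Suppose $\|w_i\|\le1$, and let $z_b$ be the increment of $D$ in (1). Assumption 2 gives $\|\zeta_t\|^2\le4(1+|S|L)$. Using (8) and $H\ge8\tau^3|S|L$, for $N\ge N_0$ we obtain
$$\|z_b\|^2\le C|S|L(1+\Psi_b)\le\frac{H(1+\Psi_b)}{K+2}.$$
Applying (10) to a single block gives $1+\Psi_b\le K+2+H$. Hence $\|z_b\|^2\le H+H^2/3\le H^2$.

Next, $\langle e_b,z_b\rangle\le1-\Gamma Y_b=-1+\Gamma(\kappa/2-Y_b)$. Whenever $\|D\|\ge H$, it follows that
$$\|D+z_b\|-\|D\|\le\langle e_b,z_b\rangle+\frac{\|z_b\|^2}{2\|D\|}\le\Gamma(\kappa/2-Y_b)+\frac{\Psi_b-K-1}{K+2}.$$
Consider the last time in the epoch at which $\|D\|<H$. The next step, if there is one, adds at most $H$ to the norm. By (10) and (11), all later steps together add at most $2\Gamma H+H$. The epoch therefore ends with $\|D\|\le(2\Gamma+3)H\le M_i/3$, so $\|w_{i+1}\|\le1$.

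By (1), epoch $i$ contributes
$$3^{1-i}(w_i-D/M_i)=3^{1-i}w_i-3^{-i}w_{i+1}$$
to $\sum_tW_t\zeta_t$. The sum over epochs telescopes to $w_1-3^{-\tau}w_{\tau+1}$, which proves the first claim.

By (8) and (10), epoch $i$ contributes at most
$$9^{1-i}\,\frac{2\Gamma^2\{(K+1)M_i+H\}}{qM_i^2}\le\frac{Ci^29^{-i}}N$$
to $\sum_tW_t^2$. Summing over $i$ proves the second claim. ∎

**Lemma 5.** *If each $W_t$ depends only on $Z_t$ and earlier transitions, then with probability at least $1-2e^{-u}$,*
$$\Big|\sum_tW_t\varepsilon_t\Big|\le c_\varepsilon\sqrt{u/N}\Big(1+\frac N2\sum_tW_t^2\Big).$$

*Proof.* Conditional application of Hoeffding's lemma gives
$$\mathbb E\exp\Big\{\pm\lambda\sum_tW_t\varepsilon_t-\frac{\lambda^2c_\varepsilon^2}2\sum_tW_t^2\Big\}\le1.$$
Apply Markov's inequality with $\lambda=\sqrt{Nu}/c_\varepsilon$. ∎

**Lemma 6.** *Under Assumptions 1–4, the following holds with probability at least $1-\delta$. We have $|\widehat J|\le s$, and every test with $S=J\cup\widehat J$ and $C_*Lu\tau^8\le N$ satisfies*
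$$|\langle w,\widehat Q-Q^\pi\rangle|\le C\big(\sqrt{u/N}+s\omega\big).$$

*Proof.* **Step 1: the good event.** Since $\binom{2d}{l}\le(2ed/l)^l$, the definition (2) gives
$$\sum_{\text{tests}}e^{-u}\le\frac{3\delta}{20}\sum_{l\ge1}e^{-l}\le\frac\delta{10}.$$
For every test, require the following:

- condition (10);
- condition (9) with $\chi_b=\mathbf 1\{e_b\in\mathbb C(J)\}$;
- condition (9) with $\chi_b=\mathbf 1\{e_b\in\mathbb C(J)\setminus\mathbb C(J')\}$, for each nonempty $J'\subseteq S$.

By Assumption 3 and Lemma 3, these requirements fail for a given test with $\mathbb P^*$-probability at most $(2^{|S|}+1)e^{-2\tau u}\le e^{-u}$. They involve only states and actions. We may therefore take the union over tests and then apply Lemma 2 once.

Require also the bound of Lemma 5 for every test, under the true law. The total failure probability is at most $3\delta/10+1/(2N)\le\delta$. On the resulting event, $J$ is admissible and $Q^\pi$ is feasible, so $|\widehat J|\le s$.

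**Step 2: two cones cover the selected space.** Put $S=J\cup\widehat J$. If $f\in\mathbb V_S\setminus\mathbb C(\widehat J)$, then
$$\sum_{k\in\mathcal I\setminus J}|f_k|\le\sum_{k\in\widehat J}|f_k|<\sum_{k\in\mathcal I\setminus\widehat J}|f_k|\le\sum_{k\in J}|f_k|.$$
Thus each $e_b$ lies either in $\mathbb C(\widehat J)$ or in $\mathbb C(J)\setminus\mathbb C(\widehat J)$. Admissibility (4) controls the blocks of the first kind, and Step 1 controls those of the second. Adding the two bounds gives (11), so Lemma 4 applies.

**Step 3: the error.** Let $g=\widehat Q-Q^\pi$. Both functions satisfy (3), so Lemma 4 gives $|\sum_tW_t\Delta_tg|\le C\sqrt{u/N}$. It also gives $\sum_t|W_t|\le C$.

Approximating the at most $2s$ components of the two functions in $\mathbb B$, write $g=g^\circ+\varrho$, where
$$g^\circ\in\mathbb V_S,\qquad\|g^\circ\|\le C\sqrt s,\qquad\max(\|\varrho\|,\|\varrho\|_\infty)\le2s\omega .$$
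Then
$$\langle w,g\rangle=\sum_tW_t\Delta_tg+\Big\langle w_1-\sum_tW_t\zeta_t,\ g^\circ\Big\rangle-\sum_tW_t\Delta_t\varrho+\langle w,\varrho\rangle .$$
The four terms are at most $C\sqrt{u/N}$, $C\sqrt s/N$, $Cs\omega$ and $2s\omega$ in modulus. Since $u\ge s$, the claim follows. ∎

## Appendix D. Proofs of the Results in Section 4

In D.1 and D.2 we work on the event of Lemma 6. Write $S=J\cup\widehat J$ and $g=\widehat Q-Q^\pi$, so that $s\le|S|\le2s$.

### D.1 Proof of Theorem 1 and Corollary 3

The volume bound for nets gives $\log|\mathcal W_1(S)|\le Csh_1$. The corresponding tests therefore have $u\le CNsr^2$. For $N\ge N_0$, the condition $Lsr^2\tau^9\le1$ implies $C_*Lu\tau^8\le N$.

Apply $\Pi_{h_1}$ to each component of $g$, keeping the intercepts. The net property and Lemma 6 give
$$\|\Pi_{h_1}g\|\le2\max_{w\in\mathcal W_1(S)}\langle w,g\rangle\le C(\sqrt s\,r+s\omega)\le C'\sqrt s\,r .$$
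By (7), $\|g-\Pi_{h_1}g\|\le C\sqrt s\,h_1^{-\nu}$. This proves the first bound. The second follows from $\|g\|_{2,1}\le\sqrt{2s+1}\,\|g\|$.

If $k\notin\widehat J$, then $\|Q_k^\pi\|_2\le\|g\|$. Together with $|\widehat J|\le s$, this proves the corollary. ∎

### D.2 Proof of Theorem 2

We have $|\mathcal W_2(S)|\le2+(2\lceil\nu\rceil h_2)^{2s}$. The tests in $\mathcal W_2(S)$ and $\mathcal W_3(S)$ thus have $u\le Cs\ell$, and Lemma 6 applies to them.

The family $\mathcal W_2(S)$ allows a separate sign and basis function in each group, and each $g_k$ has mean zero. Consequently
$$\sum_{k\in S}\max_{\phi\in\mathcal L_{h_2}}\Big|\int g_k\phi\Big|\le\sqrt{|S|}\max_{w\in\mathcal W_2(S)}|\langle w,g\rangle|\le Cs\sqrt{\ell/N}.$$
The intercept errors are at most $C\sqrt{s\ell/N}$. By (7),
$$\|g\|_\infty\le C\sqrt{s\ell/N}+\sum_{k\in S}\|g_k\|_\infty\le C's\big(\sqrt{h_2\ell/N}+h_2^{-\nu}\big).$$
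The choice of $h_2$ gives (5).

For $w\in\mathcal W_3(S)$, we have $|\mathbb E_{\mathbb G}V_g|\le\Lambda_{\mathbb G}|\langle w,g\rangle|$ and $u\le C\{s\log(2ed/s)+\log(1/\delta)\}$. Lemma 6 and $s\omega\le\sqrt{s/N}$ give (6). ∎

### D.3 Proof of Theorem 4

**The good event.** By Assumption 2, the squares of an orthonormal basis of $\mathbb B$ sum to at most $L$ at every point. Integrating gives $\dim\mathbb B\le L$, so there are at most $Nd$ tests.

Let $\Phi(D)=(\sum_{k\in\mathcal I\cup\{0\}}\|D_k\|_2^p)^{1/p}$. Then
$$\max_k\|D_k\|_2\le\Phi(D)\le e\max_k\|D_k\|_2 .$$
For $D\ne0$, we have $\nabla\Phi(D)=\chi_be_b$, where $\chi_b^2=\sum_k\{\|D_k\|_2/\Phi(D)\}^{2p-2}\le1$. Put $\chi_b=0$ when $D=0$.

For each test, require (9) with these $\chi_b$, condition (10), and the bound of Lemma 5. As in Lemma 6, the failure probability is at most $3\delta/20+3(Nd)^{-2}+1/(2N)\le\delta$.

**Balancing.** By Hölder's inequality, the second derivative of $\Phi^p$ at $D$ in direction $z$ is at most $p(p-1)\Phi(D)^{p-2}\Phi(z)^2$. Since $y\mapsto y^{2/p}$ is concave, that of $\Phi^2$ is at most $2(p-1)\Phi(z)^2$. Taylor's formula for $\Phi^2$ and concavity of the square root give, for $D\neq0$,
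$$\Phi(D+z_b)-\Phi(D)\le\chi_b\langle e_b,z_b\rangle+\frac{p\,\Phi(z_b)^2}{2\Phi(D)}\le\Gamma\chi_b(\kappa/2-Y_b)+\frac{p\,\Phi(z_b)^2}{2\Phi(D)}.$$
Each group of $\zeta_t$ has norm at most $2\sqrt L$, so $\Phi(z_b)^2\le CL(1+\Psi_b)$. The growth condition gives $H\le12\tau^3L\ell\le M$. Hence (8) and (10) yield
$$\sum_b\Phi(z_b)^2\le CLM,\qquad\sum_tW_t^2\le C/N.$$
As in Lemma 4, consider the last time at which $\Phi(D)<\sqrt{pLM}$. The next step adds at most $C\sqrt{LM}$, and the later steps add at most $\Gamma H+C\sqrt{pLM}$. The final $D$ therefore satisfies
$$\Phi\Big(w_1-\sum_tW_t\zeta_t\Big)=\frac{\Phi(D)}M\le C\sqrt{\frac{pL+H}M}\le\eta:=C'\tau^3\sqrt{\frac{L\ell}N}.$$

**The error.** Choose $Q^\circ\in\mathbb V_J$ within $s\omega\le N^{-1/2}$ of $Q^\pi$, in both $\|\cdot\|$ and $\|\cdot\|_\infty$. It satisfies (3), by Lemma 5 and the inequality $\sum_t|W_t|\le1+\frac N2\sum_tW_t^2$. For $g=\widetilde Q-Q^\circ$, every test therefore satisfies
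$$|\langle w,g\rangle|\le C\sqrt{u/N}+\eta\|g\|_{2,1}. \tag{12}$$
Minimality of $\widetilde Q$, followed by (12) for the basis tests, gives
$$\|g\|_{2,1}\le2\sum_{k\in J\cup\{0\}}\|g_k\|_2\le Cs\sqrt L\big(\sqrt{\ell/N}+\eta\|g\|_{2,1}\big).$$
Here $Cs\sqrt L\,\eta\le C'/\sqrt\ell\le1/2$. Thus $\|g\|_{2,1}\le Cs\sqrt{L\ell/N}$, and
$$\eta\|g\|_{2,1}\le C\tau^3sL\ell/N\le CN^{-1/2}.$$
By (12), every test satisfies $|\langle w,\widetilde Q-Q^\pi\rangle|\le C\sqrt{u/N}$. The last test gives the integrated bound.

For large $C_1$, every intercept and every Legendre coefficient has error at most $C_1\sqrt{\ell/N}$. Thresholding therefore removes all groups outside $J$, and leaves coefficient errors of at most $2C_1\sqrt{\ell/N}$ in $J$. Now (7) gives (5) for $\overline Q$. ∎

### D.4 Proof of Theorem 5

We use three standard facts (Tsybakov, 2009, Chapter 2).

- **Fano.** If $\mathsf K\ge2$ laws have Kullback–Leibler divergence at most $\alpha$ to a common law, every decision rule among them has maximal error probability at least $1-(\alpha+\log2)/\log\mathsf K$.
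- **Varshamov–Gilbert.** For $h\ge8$, there are at least $2^{h/8}$ sign vectors of length $h$ with pairwise Hamming distance at least $h/8$.
- **Two hypotheses.** If $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le e$, the two error probabilities of any decision rule sum to at least $1/(2e)$.

**A submodel.** Let all states be independent and uniform, regardless of the actions. Use the behavior policy $\gamma\pi+(1-\gamma)/2$. For $f\in\mathbb H$, we then have $\gamma^2\mathbb EV_f(X'_t)^2\le\gamma\mathbb Ef(Z_t)^2$, so
$$B(f)\ge(1-\sqrt\gamma)\,\mathbb Ef(Z_t)^2\ge(1-\gamma)^2\|f\|^2/4 .$$
Let the rewards be conditionally independent, take the values $\pm c_r$, and have mean $g(X_t)$, where $|g|\le c_r$. Denote the law of the data by $\mathbb P_g$. If $\int g=0$, then $Q^\pi(x,a)=V^\pi(x)=g(x)$. The likelihood ratio with respect to $\mathbb P_0$ is $\prod_t\{1+R_tg(X_t)/c_r^2\}$. Hence
$$\mathbb E_0\frac{d\mathbb P_g}{d\mathbb P_0}\frac{d\mathbb P_{g'}}{d\mathbb P_0}=\Big(1+\frac{\int gg'}{c_r^2}\Big)^N,\qquad \mathrm{KL}(\mathbb P_g\|\mathbb P_0)\le\frac{N\int g^2}{c_r^2}. \tag{13}$$

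**A packing.** Form $d_0$ disjoint batches of $v=\lfloor d/d_0\rfloor$ coordinates. Give each batch an alphabet of $\mathsf m\ge256$ functions in $\mathcal H$, each depending on one coordinate of that batch. A *word* is the sum of one letter from each batch.

At most $2^{d_0}\mathsf m^{d_0/2}$ words lie within Hamming distance $d_0/2$ of a given word. A greedy choice therefore yields at least $\mathsf m^{d_0/4}\ge4$ words that differ pairwise in at least $d_0/2$ batches. By (13) and Fano's inequality, identifying the word has error probability at least $1/4$, provided that every word satisfies
$$N\int g^2\le c_r^2d_0(\log\mathsf m)/16. \tag{14}$$
Half the minimum distance between the selected words is then a lower bound. Below, $\epsilon>0$ is a sufficiently small constant. This ensures that all letters belong to $\mathcal H$ and all words are bounded by $c_r$.

**Part 1.** Put $h=256h_2$. We may assume $d_0\le h^\nu$, since otherwise we can use only $\lfloor h^\nu\rfloor$ nonzero components. Take the $\mathsf m=vh$ letters
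$$\epsilon h^{-\nu}\psi(hx_j-i),\qquad 0\le i<h,\quad j\text{ in the batch}.$$
Every word has $N\int g^2\le\epsilon^2d_0\ell$. Moreover,
$$Nd\le\ell h^{2\nu+1}\cdot2vh^\nu\le2\ell\,\mathsf m^{3\nu+1},$$
so $\ell\le C\log\mathsf m$. Thus (14) holds.

In a batch where two words differ, we can choose the coordinates so that the first letter is maximal and the second vanishes. These choices can be made in all such batches at once, and equal letters cancel. The selected words are therefore at uniform distance at least $\epsilon d_0h^{-\nu}/2$, which proves Part 1.

**Part 2.** First fix one coordinate $j$ in each batch. Use the letters $\epsilon h_1^{-\nu}\sum_{i=0}^{h_1-1}\sigma_i\psi(h_1x_j-i)$, with $\sigma$ in a Varshamov–Gilbert set. Then $N\int g^2\le\epsilon^2d_0h_1$, so (14) holds. The $L_2$ separation is at least $c\sqrt{d_0}\,h_1^{-\nu}$.

If $v\ge256$, use also the alphabet of $v$ letters $\epsilon\sqrt{(\log v)/N}\,\psi(x_j)$. Again (14) holds, and the separation is at least $c\sqrt{d_0(\log v)/N}$. If $v<256$, the first term of $r$ dominates up to a constant. The larger of the two bounds proves Part 2.

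**Part 3.** Compare $g=0$ with the constant $g=c_rN^{-1/2}$. The integrated values differ by at least $c_rN^{-1/2}$, and the second moment in (13) is at most $e$. The bound for two hypotheses applies, and $1/(4e)>1/12$.

**Part 4.** We use a sparse mixture, as in Collier et al. (2017). Put $\beta^2=\epsilon^2\log(1+v/d_0)/N$. Compare $g=0$ with $g=\beta\sum_{i=1}^{d_0}\psi(x_{j_i})$, where each $j_i$ is drawn independently and uniformly from batch $i$.

The number $O$ of coordinates shared by two independent draws is binomial with parameters $(d_0,1/v)$. By (13), the second moment of the mixture likelihood ratio is at most
$$\mathbb E(1+v/d_0)^O=(1+1/d_0)^{d_0}\le e .$$
The integrated values under the two hypotheses differ by $\vartheta d_0\beta\|\psi\|_2^2$. Since $v\ge d_0^2$, we have $\log(1+v/d_0)\asymp\log(ed/d_0)$.

It remains to bound $\Lambda_{\mathbb G}$. Let $f\in\mathbb H_S$ with $|S|\le4d_0$. Under $\mathbb G$, the function $f(\cdot,a)$ has squared mean at most $(1+4d_0\vartheta^2)\|f(\cdot,a)\|_2^2$ and variance at most $2\|f(\cdot,a)\|_2^2$. Since $V_f^2\le\sum_af(\cdot,a)^2$, we obtain $\Lambda_{\mathbb G}^2\le3+4d_0\vartheta^2\le7d_0\vartheta^2$. The separation is therefore at least $c\Lambda_{\mathbb G}\sqrt{d_0\log(ed/d_0)/N}$. ∎
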